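# A Necessary and Sufficient Condition for Distributed Rejection of Heterogeneous Matching Uncertainties in Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network of agents can reject matching uncertainties from local measurements alone. The network is any finite-dimensional linear time-invariant system, such as the dynamics of a consensus error. Every input channel carries an uncertainty of at most linear growth, and each agent measures a fixed, noise-free linear function of the state. A set of agents is called closed if the uncertainties can hide from it the actions of all other agents. It is shown that well-posed protocols, possibly nonlinear and time-varying, can achieve arbitrarily small residual sets for all uncertainty bounds if and only if every closed set satisfies two subspace conditions. For $N$ agents, this is decided by $O(N^2)$ subspace computations. When the conditions hold, a linear periodic protocol solves the problem globally. A second protocol, with bounded inputs and increasingly fast switching, drives the state exponentially to zero from any prescribed ball. Both are designed from the network model and use a common clock, but neither needs a communication channel. Explicit criteria are derived for identical controllable agents with different relative sensors, and for networks with independent inputs in which each agent has as many outputs as inputs.

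## 1 Introduction

An uncertainty satisfies the matching condition if it enters a system through the same channels as the control. A basic result of robust control states that, for a stabilizable plant with a measured state, the effect of such an uncertainty can be made arbitrarily small [1,2]. In cooperative control, however, each agent measures only part of the network state. The agent that is able to cancel an uncertainty need not be the one that observes it.

Li, Duan and Lewis [3] obtained a network version of this result. They considered identical nominal linear agents with different matching uncertainties, full relative state measurements and undirected couplings among the controlled agents. Their protocols steer the consensus error to an adjustable residual set. Other designs treat directed graphs [4], relative outputs and disturbances [5,6], and heterogeneous dynamics [7,8]. Each of these works fixes a class of agents and sensors and constructs a protocol for that class.

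For general sensing patterns, the uncertainty-free problem is well understood. Linear time-invariant decentralized stabilization is possible exactly when all fixed modes are stable [9,10]. Time-varying controllers can do more, because they can signal through the plant, and their limitations are also known exactly [11,12,13]. For disturbance rejection there are sufficient conditions based on the interconnection structure, on diagonal dominance, or on a sequential minimum phase property [14,15,16]. To our knowledge, no necessary and sufficient condition has been available.

This paper gives such a condition for linear networks in which every input channel is uncertain. The main difficulty is that the uncertainties corrupt the signals sent through the plant. An agent cannot overcome this by making large motions, since the state must stay small. We identify the signals that cannot be masked, including those that can be detected only after several agents have pooled their measurements. This leads to the notion of a closed set of agents. Two conditions on the closed sets are shown to be necessary for all well-posed protocols, and they are shown to be sufficient by construction. An example shows that the problem can be unsolvable even though the plant is strongly connected and both the nominal problem and the centralized robust problem are solvable.

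The closest constructions are the periodic controllers of [17,18]. They use signalling to approach centralized LQR and $H_\infty$ performance for strongly connected plants, under relative degree hypotheses in the second case. The present paper differs in three respects. First, it makes no assumption on connectivity or relative degree. Second, its condition is necessary even for nonlinear protocols. Third, it achieves exact rejection with bounded inputs. Signalling itself is an established idea [11,12]. We also use the geometric theory of unknown inputs [19,20,21], masking by output-nulling inputs as in attack detection [22], and the slow–fast decomposition of high-gain feedback [23]. Unlike the adaptive protocols of [3,4], our protocols are designed from a model of the whole network.

Section 2 collects the geometric preliminaries. Section 3 states the condition, proves its necessity and derives a feedback gain from it. Section 4 implements this gain by two distributed protocols. Section 5 treats two classes of networks, Section 6 gives examples, and Section 7 concludes.

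## 2 Notation and Geometric Control Theory

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Let $\mathcal N=\{1,\dots,N\}$, and let $A\in\mathbf R^{n\times n}$, $B_i\in\mathbf R^{n\times p_i}$ and $C_i\in\mathbf R^{q_i\times n}$ for $i\in\mathcal N$.

For $S\subseteq\mathcal N$, write $S^c=\mathcal N\setminus S$. The matrix $B_S$ has block columns $B_i$, and $C_S$ has block rows $C_i$, for $i\in S$. Put $B=B_{\mathcal N}$, $C=C_{\mathcal N}$, $\mathcal B=\operatorname{im}B$ and $\mathcal B_S=\operatorname{im}B_S$. By convention, $\mathcal B_\emptyset=0$ and $\ker C_\emptyset=\mathbf R^n$.

The following facts can be found in [19]. A subspace $\mathcal V$ is *controlled invariant* if $A\mathcal V\subseteq\mathcal V+\mathcal B$. Equivalently, $(A+BF)\mathcal V\subseteq\mathcal V$ for some matrix $F$, called a *friend* of $\mathcal V$. We write $A_F=A+BF$. Nested controlled invariant subspaces have a common friend, obtained by defining $F$ on a basis adapted to them.

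Let $\mathcal V_S$ be the largest controlled invariant subspace of $\ker C_S$. It is reached in at most $n$ steps by the recursion
$$
\mathcal V^0=\ker C_S,\qquad \mathcal V^{r+1}=\ker C_S\cap A^{-1}(\mathcal V^r+\mathcal B).\tag{1}
$$
Note that $\mathcal V_S$ involves the measurements of $S$ but the inputs of all agents. If $S\subseteq T$, then $\mathcal V_T\subseteq\mathcal V_S$. Let $\Pi_S$ be the orthogonal projector onto $\mathcal V_S^\perp$.

The next lemma is a form of unknown-input reconstruction [20].

**Lemma 1** Let $\varphi\ge0$ be smooth, with integral one and compact support in $(0,\Delta)$. For each $S$ there are smooth matrix functions $H_j$, $j\in S$, such that every solution of $\dot x=Ax+Bv$, with $v$ integrable, satisfies
$$
\int_0^\Delta\varphi(t)\Pi_Sx(t)\,dt=\sum_{j\in S}m_j,\qquad m_j=\int_0^\Delta H_j(t)C_jx(t)\,dt.\tag{2}
$$

**Proof** We claim that, for $\ell\perp\mathcal V^r$, the function $\ell^Tx$ is a fixed linear combination of $C_Sx$ and its first $r$ distributional derivatives. This is clear for $r=0$. By (1), any $\ell\perp\mathcal V^{r+1}$ has the form $C_S^T\gamma+A^T\ell'$ with $\ell'\perp\mathcal V^r+\mathcal B$. Hence
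$$
\ell^Tx=\gamma^TC_Sx+\frac{d}{dt}(\ell'^Tx),
$$
and the claim follows by induction. Apply it to the rows of $\Pi_S$, pair the result with $\varphi$, and move the derivatives onto $\varphi$. ∎

## 3 Solvability of the Distributed Robust Consensus Problem

Consider $N$ agents acting on the system
$$
\dot x=Ax+\sum_{i=1}^NB_i(u_i+f_i),\qquad y_i=C_ix.\tag{3}
$$
Here $u_i$, $f_i$ and $y_i$ are the control input, the matching uncertainty and the measurement of agent $i$. Their stacked vectors are written without subscripts.

The consensus problems of [3] have this form. Let the agents be
$$
\dot\xi_i=A_0\xi_i+B_0(u_i+f_i).\tag{4}
$$
Without a leader, take $x=(\xi_i-\xi_N)_{i<N}$. With a leader $\dot\xi_0=A_0\xi_0+B_0u_0$, take $x=(\xi_i-\xi_0)_{i\in\mathcal N}$ and replace $f_i$ by $f_i-u_0$. In both cases, every linear function of relative states can be written as $C_ix$. Model (3) also allows physical couplings. We do not assume that $B$ is injective, since this fails in the leaderless case.

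**Assumption 1** Along the trajectory, $f$ is measurable and
$$
\|f(t)\|\le d+g\|x(t)\|
$$
for constants $d,g\ge0$.

This covers all bounded uncertainties. It also covers the bounds $d_i+e_i\|\xi_i\|$ of [3] when there is a leader with bounded state and input.

A *protocol* assigns to each agent a causal law relating $u_i$ to $y_i$. The law may be nonlinear, dynamic, time-varying or, as in sliding mode control, set-valued. Whether agent $i$ obeys its law on an interval starting at time zero depends only on the pair $(y_i,u_i)$ on that interval.

To exclude vacuous guarantees, we call a protocol *well posed* if it has the following property. Fix any initial state and any uncertainty $f=Fx+w$ with $F,w$ constant. Replace the laws of any subset of the agents by prescribed locally integrable inputs. Then the resulting loop has a solution that either exists on $[0,\infty)$ or has $x$ unbounded on a bounded interval. Continuous static laws are well posed, and so are sampled-data laws with locally finite sampling schedules.

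The problem is *solvable* if, for all $d,g,\varepsilon>0$, there is a well-posed protocol with the following guarantee. No trajectory satisfying Assumption 1 is unbounded in finite time, and every such trajectory on $[0,\infty)$ satisfies
$$
\limsup_{t\to\infty}\|x(t)\|\le\varepsilon.\tag{5}
$$

Say that agent $j$ is *audible* to a set $S$ if $\operatorname{im}B_j\not\subseteq\mathcal V_S$. Call $S$ *closed* if no agent outside $S$ is audible to it, that is,
$$
\mathcal B_{S^c}\subseteq\mathcal V_S.
$$
Both $\emptyset$ and $\mathcal N$ are closed. The two conditions on a set $S$ are as follows.

- **(C1)** $\mathcal V_S\cap\mathcal B=\mathcal B_{S^c}$.
- **(C2)** $\mathcal V_S$ has a friend $F$ for which $A_F|_{\mathcal V_S}$ is Hurwitz.

Changing the friend adds to $A_F|_{\mathcal V_S}$ an arbitrary map into $\mathcal V_S\cap\mathcal B$. Therefore, under (C1), condition (C2) is equivalent to
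$$
(A_F|_{\mathcal V_S},B_{S^c})\text{ is stabilizable}\tag{6}
$$
for one, and then every, friend $F$.

To test the conditions, start from $\{i\}$ and repeatedly add an agent audible to the current set. The process stops at a closed set $U_i$. If the current set $S$ lies in a closed set $T$, then $\mathcal B_{T^c}\subseteq\mathcal V_T\subseteq\mathcal V_S$, so no agent outside $T$ is added. Thus $U_i$ is the smallest closed set containing $i$.

List the distinct sets $U_i$ as $W_1,\dots,W_m$ in order of nondecreasing size. Put
$$
T_k=\{i:U_i=W_k\},\qquad S_k=W_1\cup\dots\cup W_k,\qquad S_0=\emptyset .
$$
Since $j\in U_i$ implies $U_j\subseteq U_i$, the set $S_k$ is the disjoint union of $T_1,\dots,T_k$.

**Theorem 1** For system (3), with every input channel subject to the uncertainties of Assumption 1, the following statements are equivalent.

i) The problem is solvable.

ii) Every closed set satisfies (C1) and (C2).

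iii) The sets $S_0,\dots,S_m$ satisfy (C1) and (C2), and $\mathcal V_{S_k}=\mathcal V_{S_{k-1}}\cap\mathcal V_{W_k}$ for $k=1,\dots,m$.

iv) There is a matrix $K$, with block rows $K_i$ satisfying $K_i\mathcal V_{U_i}=0$, such that $M=BK$ has two properties. First, the eigenvalues of $M|_{\mathcal B}$ lie in $(0,1]$, so that $\mathbf R^n=\mathcal B\oplus\ker M$. Second, $\pi A|_{\ker M}$ is Hurwitz, where $\pi$ is the projector onto $\ker M$ along $\mathcal B$.

We prove i)⇒ii) in Section 3.1 and ii)⇒iii)⇒iv) in Section 3.2. The implication iv)⇒i) is contained in Theorem 2.

**Remark 1** Condition (C1) says that any uncertain input direction invisible to a closed set can be cancelled by the other agents. Condition (C2) says that those agents can stabilize the motion invisible to the set. Although ii) may involve exponentially many sets, iii) requires only $O(N^2)$ uses of (1) and at most $N+1$ stabilizability tests. Ideal communication links can be included by appending $C_j$ to $C_i$ whenever there is a communication path from $j$ to $i$.

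### 3.1 Necessity of the Condition

**Proof of i)⇒ii)** Let $S$ be closed and let $F$ be a friend of $\mathcal V_S$. Fix $d>0$ and $g>\|F\|$, and take a protocol guaranteeing (5). Let $(x,u)$ be a trajectory with $x(0)=0$ and $f=Fx$.

Choose $\delta_0\in\mathcal V_S$ and a vector $w$ with $\|w\|\le d$ and $Bw\in\mathcal V_S$. Construct a second trajectory $(x',u')$ from $x'(0)=\delta_0$, with uncertainty $Fx'+w$. In it, the agents in $S$ replay $u_S$ and the others follow their laws. The difference $\delta=x'-x$ obeys
$$
\dot\delta=A_F\delta+B_{S^c}(u'_{S^c}-u_{S^c})+Bw.\tag{7}
$$
Because $S$ is closed, $\delta(t)\in\mathcal V_S\subseteq\ker C_S$. The agents in $S$ therefore see the same measurements in both trajectories, and their replayed inputs obey their laws. Hence $(x',u')$ is a trajectory of the full closed loop. Both uncertainties satisfy Assumption 1, so both trajectories exist on $[0,\infty)$ and
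$$
\limsup_{t\to\infty}\|\delta(t)\|\le2\varepsilon.\tag{8}
$$

Consider two cases.

a) Condition (C1) fails. Take $\delta_0=0$, $\|w\|=d$ and $Bw\in\mathcal V_S\setminus\mathcal B_{S^c}$. Choose $\ell\perp\mathcal B_{S^c}$ with $\ell^TBw>0$. By (7),
$$
\frac d{dt}\ell^T\delta=\ell^TA_F\delta+\ell^TBw .
$$
If $2\varepsilon\|\ell^TA_F\|<\ell^TBw$, then (8) implies $\ell^T\delta\to\infty$, which contradicts (8). Thus $\varepsilon$ is bounded below by a positive multiple of $d$ that does not depend on the protocol.

b) Condition (C1) holds and (C2) fails. By (6), there is a nonzero complex-valued linear functional $\ell$ on $\mathcal V_S$ with
$$
\ell A_F=s\ell,\qquad \operatorname{Re}s\ge0,\qquad \ell B_{S^c}=0.
$$
With $w=0$, equation (7) gives $\ell\delta(t)=e^{st}\ell\delta_0$. Choosing $|\ell\delta_0|$ large contradicts (8) for any $\varepsilon$. ∎

**Remark 2** The condition remains necessary for bounded uncertainties, $g=0$, if large transients are excluded. Fix $d>0$ and $c\ge1$. Suppose that for all $R,\varepsilon>0$ some well-posed protocol guarantees both (5) and $\|x(t)\|\le cR+\varepsilon$ whenever $\|x(0)\|\le R$. In the proof, take $\|w\|=d/2$ in case a), take $\|\delta_0\|=R$ in case b), and impose $\|F\|(cR+\varepsilon)<d/2$. By continuity, both uncertainties remain smaller than $d$. Letting $\varepsilon\to0$ with $R$ fixed gives the same contradictions.

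### 3.2 Design of the Feedback Gain

A union of closed sets need not be closed, because pooling measurements may make further agents audible. Condition (C1) rules this out.

**Lemma 2** Suppose that every closed set satisfies (C1). If $S$ and $T$ are closed, then $S\cup T$ is closed and $\mathcal V_{S\cup T}=\mathcal V_S\cap\mathcal V_T$.

**Proof** The set $J=S\cap T$ is closed, since
$$
\mathcal B_{J^c}=\mathcal B_{S^c}+\mathcal B_{T^c}\subseteq\mathcal V_S+\mathcal V_T\subseteq\mathcal V_J .
$$
Let $x\in\mathcal V_S\cap\mathcal V_T$. Choose $b,b'\in\mathcal B$ with $Ax+b\in\mathcal V_S$ and $Ax+b'\in\mathcal V_T$. Then $b-b'\in\mathcal V_J\cap\mathcal B$. By (C1) for $J$, we can write $b-b'=b_1+b_2$ with $b_1\in\mathcal B_{S^c}$ and $b_2\in\mathcal B_{T^c}$. Consequently,
$$
Ax+b-b_1=Ax+b'+b_2\in\mathcal V_S\cap\mathcal V_T .
$$
Thus $\mathcal V_S\cap\mathcal V_T$ is a controlled invariant subspace of $\ker C_{S\cup T}$. It contains $\mathcal V_{S\cup T}$, so the two are equal. It also contains $\mathcal B_{(S\cup T)^c}$, so $S\cup T$ is closed. ∎

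Applying Lemma 2 successively to $S_{k-1}$ and $W_k$ proves ii)⇒iii).

**Proof of iii)⇒iv)** Write $\mathcal V_k=\mathcal V_{S_k}$, and choose a common friend $F$ of the chain
$$
\mathbf R^n=\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_m.\tag{9}
$$
Let $n_k=\dim\mathcal V_{k-1}-\dim\mathcal V_k$. Since $\mathcal V_{k-1}\cap\mathcal V_{W_k}=\mathcal V_k$, there is a matrix $Q_k$ with
$$
Q_k\mathcal V_{W_k}=0,\qquad Q_k\mathcal V_{k-1}=\mathbf R^{n_k}.
$$
It identifies $\mathcal V_{k-1}/\mathcal V_k$ with $\mathbf R^{n_k}$. Let $\bar A_k$ be the map induced there by $A_F$, and put $\bar B_k=Q_kB_{T_k}$.

By (6), the pair $(A_F|_{\mathcal V_{k-1}},[B_{T_k}\ B_{S_k^c}])$ is stabilizable. Since $\mathcal B_{S_k^c}\subseteq\mathcal V_k$, the quotient pair $(\bar A_k,\bar B_k)$ is stabilizable too. Hence the linear matrix inequality used in [3],
$$
\bar A_kP_k+P_k\bar A_k^T-2\bar B_k\bar B_k^T<0,\tag{10}
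$$
has a solution $P_k>0$. Define the rows of $K$ belonging to $T_k$ by
$$
K_{T_k}=\bar B_k^TP_k^{-1}Q_k,
$$
with $K_{T_k}=0$ if $n_k=0$. Then $K_i\mathcal V_{U_i}=0$ for all $i$.

We have $Q_l\mathcal V_{k-1}=0$ for $l<k$, and $\mathcal B_{T_l}\subseteq\mathcal V_{l-1}$ for all $l$. It follows that $M=BK$ preserves (9), vanishes on $\mathcal V_m$, and induces
$$
M_k=\bar B_k\bar B_k^TP_k^{-1}
$$
on the $k$-th quotient. For the inner product $\langle a,b\rangle_k=a^TP_k^{-1}b$, the map $M_k$ is self-adjoint and positive semidefinite, with image $\operatorname{im}\bar B_k$.

By (C1), the $M$-invariant subspaces $\mathcal B\cap\mathcal V_k=\mathcal B_{S_k^c}$ descend from $\mathcal B$ to $0$. The matrix $Q_k$ identifies their $k$-th quotient with $\operatorname{im}\bar B_k$. Therefore all eigenvalues of $M|_{\mathcal B}$ are real and positive. As $\operatorname{im}M\subseteq\mathcal B$, we obtain $\mathbf R^n=\mathcal B\oplus\ker M$.

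Let $\chi$ be the characteristic polynomial of $M|_{\mathcal B}$. Then $\pi=\chi(M)/\chi(0)$. Thus $\pi$ preserves (9) and induces on the $k$-th quotient the $\langle\cdot,\cdot\rangle_k$-orthogonal projector $\pi_k$ onto $\ker M_k$. The matrix
$$
Z=\pi A_F\pi-(I-\pi)
$$
also preserves (9). Its induced maps satisfy, for $a\ne0$,
$$
\langle a,Z_ka\rangle_k=\langle\pi_ka,\bar A_k\pi_ka\rangle_k-\langle a-\pi_ka,a-\pi_ka\rangle_k<0.
$$
Here we used (10) and $\bar B_k^TP_k^{-1}\pi_ka=0$. On $\mathcal V_m$ we have $Z=A_F$, which is Hurwitz by (6) with $S=\mathcal N$.

Hence $Z$ is Hurwitz. Since $\pi B=0$, its restriction to $\ker M$ is $\pi A|_{\ker M}$. Finally, multiplying $K$ by a small positive number puts the eigenvalues of $M|_{\mathcal B}$ in $(0,1]$ without changing $\pi$. ∎

## 4 Distributed Robust Consensus Protocols

Throughout this section, $K$ is as in Theorem 1 iv). Agent $i$ generally cannot measure $K_ix$. It will estimate this quantity from signals sent through the plant.

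A *round* is a finite sequence of time slots fixed in advance. In each slot, every agent applies a constant input computed from its own earlier measurements and stored data. The round is *linear* if all these computations are linear.

Let $t_0=0$ and $t_{k+1}=t_k+h_k$, where $0<h_k\le1/2$. Write $x_k=x(t_k)$. Each period starts with a round of duration $\theta_k\le h_k^2$, after which agent $i$ holds an estimate $\hat\kappa_i$ of $K_ix_k$. We require
$$
\|\hat\kappa-Kx_k\|+\sup_{t_k\le t\le t_k+\theta_k}\|x(t)-x_k\|\le h_k^2(\|x_k\|+d).\tag{11}
$$
For the rest of the period, the agents apply
$$
u_i(t)=-\frac{\hat\kappa_i}{h_k-\theta_k}.\tag{12}
$$
Any such protocol with $t_k\to\infty$ is well posed.

**Lemma 3** There is $\lambda>0$, and for each $g$ there are $h^*\in(0,1/2]$ and $c_1\ge1$, with the following property. Suppose that Assumption 1 holds and that $h_l\le h^*$ and $h_{l+1}\ge e^{-\lambda h_l}h_l$ for all $l$. If rounds $0,\dots,k-1$ satisfy (11), then
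$$
\|x_k\|\le c_1\big(e^{-\lambda t_k}\|x(0)\|+h_kd\big).\tag{13}
$$
If round $k$ also satisfies (11), the same quantity bounds $\|x(t)\|$ on $[t_k,t_{k+1}]$.

**Proof** Put $\sigma_k=(I-\pi)x_k$, $\zeta_k=\pi x_k$, $\Omega_k=\|x_k\|+d$ and $A_s=\pi A|_{\ker M}$. Constants implied by $O(\cdot)$ depend only on the network, $K$ and $g$.

By (11), $B\hat\kappa=M\sigma_k+O(h_k^2\Omega_k)$. Gronwall's inequality gives $x(t)=O(\Omega_k)$ during the period. Integrating (3) then gives
$$
x(t)-x_k=O(\|\sigma_k\|+h_k\Omega_k).\tag{14}
$$
Using $\pi B=0$ and (14), we find
$$
\begin{aligned}
\sigma_{k+1}&=(I-M)\sigma_k+O(h_k\Omega_k),\\
\zeta_{k+1}&=e^{A_sh_k}\zeta_k+O(h_k\|\sigma_k\|+h_k^2\Omega_k).
\end{aligned}
$$

The map $I-M$ is Schur on $\mathcal B$, and $A_s$ is Hurwitz. Choose norms $|\cdot|$ on $\mathcal B$ and $\ker M$, each dominating $\|\cdot\|$, in which $|I-M|\le\vartheta<1$ and $|e^{A_st}|\le e^{-3\lambda t}$, respectively. For some $c>0$,
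$$
\begin{aligned}
|\sigma_{k+1}|&\le\vartheta|\sigma_k|+ch_k\Omega_k,\\
|\zeta_{k+1}|&\le(1-3\lambda h_k)|\zeta_k|+ch_k|\sigma_k|+ch_k^2\Omega_k.
\end{aligned}\tag{15}
$$

Set $\beta=c/\lambda$. Choose $b$ large and $h^*$ small so that $\nu=h^*(1+\beta)+1/b$ satisfies
$$
\nu\le1,\qquad \vartheta+c\nu\le1-\lambda h^*.
$$
Define
$$
s_k=\max\{|\sigma_0|,|\zeta_0|/\beta\}\,e^{-\lambda t_k}+bh_kd .
$$
The hypothesis on the periods gives $s_{k+1}\ge(1-\lambda h_k)s_k$.

We claim that $|\sigma_k|\le s_k$ and $|\zeta_k|\le\beta s_k$. This holds at $k=0$. If it holds at $k$, then $h_k\Omega_k\le\nu s_k$, and (15) yields
$$
\begin{aligned}
|\sigma_{k+1}|&\le(\vartheta+c\nu)s_k\le s_{k+1},\\
|\zeta_{k+1}|&\le[(1-3\lambda h_k)\beta+2ch_k]s_k\le\beta s_{k+1}.
\end{aligned}
$$
The claim and (14) prove both assertions. ∎

It remains to construct rounds that satisfy (11).

### 4.1 Distributed Linear Periodic Protocol

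**Lemma 4** For every $g$ and $h_k$, there is a linear round of duration at most $h_k^2$ that satisfies (11) for all $x_k$, all $d$ and all uncertainties obeying Assumption 1.

**Proof** Measure time from the start of the round under consideration, and let $D=\sup_t\|x(t)-x(0)\|$ over that round. The rounds below may depend on $g$, but not on $d$.

Say that $j$ *can send to* $i$ if, for every $\eta>0$, some linear round of duration at most $\eta$ turns any real number $z$ held by $j$ into a number $\hat z$ held by $i$, with
$$
|\hat z-z|+D\le\eta(|z|+\|x(0)\|+d).
$$
Say that $i$ *can read* $S$ if, for every $\eta>0$, some linear round of duration at most $\eta$ gives $i$ a vector $\hat p$ with
$$
\|\hat p-\Pi_Sx(0)\|+D\le\eta(\|x(0)\|+d).
$$
We call $\eta$ the accuracy of the round. Every agent can trivially send to itself.

*Step 1: if every member of $S$ can send to $i$, then $i$ can read $S$.*

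Put $\Omega=\|x(0)\|+d$. All agents first apply zero input for a time $\Delta\le1$, and each $j\in S$ computes its vector $m_j$ in (2). The state moves by $O(\Delta\Omega)$, so
$$
\sum_{j\in S}m_j=\Pi_Sx(0)+O(\Delta\Omega).
$$
Moreover, $\|m_j\|\le c_\Delta\Omega$ for some constant $c_\Delta$.

The members now send the entries of these vectors to $i$, one at a time, with accuracy $\eta'\le1$. Agent $i$ adds the received vectors. There are at most $nN$ transmissions, so the additional error and displacement are $O(\eta'(1+c_\Delta)\Omega)$. Choose first $\Delta$ and then $\eta'$ small.

*Step 2: if $i$ can read $S$ and $j$ is audible to $S$, then $j$ can send to $i$.*

Choose $v$ such that $a=\Pi_SB_jv$ is a unit vector. Put $\Omega=|z|+\|x(0)\|+d$, and let $\eta\le1$. Perform three operations in order.

1. Agent $i$ reads $S$ with accuracy $\eta^2$ and obtains $\hat p_1$.
2. Agent $j$ applies $u_j=zv/\eta$ for a time $\eta^2$, with all other inputs zero.
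3. Agent $i$ reads $S$ with accuracy $\eta^2$ and obtains $\hat p_2$.

The second operation moves the state by $\eta zB_jv+O(\eta^2\Omega)$. Therefore
$$
\hat z=\eta^{-1}a^T(\hat p_2-\hat p_1)=z+O(\eta\Omega),\qquad D=O(\eta\Omega).
$$
The duration is at most $3\eta^2$. Since $\eta$ is arbitrary, Step 2 follows.

Alternating the two steps along the construction of $U_i$ shows that $i$ can read $U_i$. Since $K_i\mathcal V_{U_i}=0$, we have $K_i=K_i\Pi_{U_i}$. Let the $N$ agents read their sets in succession, and let each multiply its result by $K_i$. For sufficiently small $\eta$, the combined round has duration at most $h_k^2$ and satisfies (11). ∎

**Theorem 2** Suppose that statement iv) of Theorem 1 holds, and fix $g\ge0$. For every $h\in(0,h^*]$ there is a linear $h$-periodic protocol under which every trajectory satisfying Assumption 1 obeys
$$
\|x(t)\|\le c\big(e^{-\lambda t}\|x(0)\|+hd\big).
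$$
The protocol does not depend on $d$ or $x(0)$, and $c$ does not depend on $h$, $d$ or $x(0)$.

**Proof** Take $h_k=h$, use the round of Lemma 4 in every period, and apply Lemma 3. One may take $c=c_1e^{\lambda h^*}$. ∎

Choosing $chd\le\varepsilon$ proves iv)⇒i) and completes the proof of Theorem 1.

**Remark 3** Nonlinear protocols therefore do not enlarge the class of solvable networks beyond what linear periodic protocols achieve. Linear time-invariant protocols are not sufficient, as Example 1 will show.

### 4.2 Distributed Protocol with Bounded Inputs

The pulses of Lemma 4 may become very large as $h\to0$. In [3], by contrast, the size of the compensating input is governed by the uncertainty bound. We now obtain an input bound independent of the accuracy by sending bits instead of real numbers.

**Lemma 5** For each $g$ there is a constant $c$ with the following property. For all $r\ge d>0$ and every $h_k$, there is a round of duration at most $h_k^2$ in which $\|u\|\le cr$, and which satisfies (11) under Assumption 1 whenever $\|x_k\|\le r$.

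**Proof** Put $L=(2\|A\|+2g\|B\|+\|B\|)r$. While $\|x\|\le2r$, we have $\|Ax+Bf\|\le L$. Assume this state bound for the moment.

We show, by induction along the construction of $U_i$, that each $j\in U_i$ can send one bit to $i$ without error in an arbitrarily short time. This is trivial for $j=i$. Suppose that it holds for all members of $S$, and let $j$ be audible to $S$. Fix $v$ such that $a=\Pi_SB_jv$ is a unit vector.

Use three slots of length $\Delta$. In the middle slot, agent $j$ applies $u_j=\pm4Lv$ according to its bit. All other inputs in the three slots are zero. Each member of $S$ computes its vector (2) on the first and third slots and subtracts the former from the latter. These differences add up to
$$
\int_0^\Delta\varphi(t)\Pi_S[x(t+2\Delta)-x(t)]\,dt=\pm4L\Delta a+\omega,\qquad\|\omega\|\le2L\Delta.
$$

Since $\|x\|\le2r$, each difference has a known bound. The differences can thus be encoded in a fixed finite number of bits, with total error at most $L\Delta$. By the induction hypothesis, these bits can be sent to $i$ within a further time $\Delta$. Agent $i$ takes the inner product of $a$ with the decoded sum. The result lies within $3L\Delta$ of $\pm4L\Delta$, so its sign is the transmitted bit. This completes the induction.

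At most one agent applies a nonzero input at any time. That input is $\pm4Lv$ for one of finitely many fixed vectors $v$. Hence $\|u\|\le cr$, whatever bits are sent. The state therefore moves at speed $O(r)$ while $\|x\|\le2r$. For a sufficiently short round starting from $\|x_k\|\le r$, the assumed state bound holds, and the displacement is as small as desired.

Finally, for each $i$, let the members of $U_i$ compute (2) on a short slot and send fine quantizations to $i$. This gives $\Pi_{U_i}x_k$, and hence $K_ix_k$, with arbitrarily small error. Make the total error and displacement at most $h_k^2d$. ∎

**Theorem 3** Suppose that the equivalent statements of Theorem 1 hold, and fix $g\ge0$. There is a constant $c_2$ with the following property. For all $R\ge0$, $d>0$ and $h\in[0,h^*]$, there is a protocol under which Assumption 1 and $\|x(0)\|\le R$ imply
$$
\|x(t)\|\le c_2\big[(R+d)e^{-\lambda t}+hd\big],\qquad \|u(t)\|\le c_2(R+d).\tag{16}
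$$
For $h>0$, the schedule is eventually periodic. For $h=0$, the state converges exponentially to zero and the periods tend to zero, with finitely many switches on each bounded interval.

**Proof** Take
$$
h_k=\max\{h^*e^{-\lambda t_k},h\},\qquad r=c_1(R+d),
$$
and use the rounds of Lemma 5. The periods satisfy the hypotheses of Lemma 3. They are bounded below on bounded time intervals, so $t_k\to\infty$.

If the first $k$ rounds satisfy (11), then (13) gives $\|x_k\|\le r$. The next round then satisfies (11) by Lemma 5. By induction, Lemma 3 applies in every period, which gives the state bound.

Lemma 5 bounds the input during the rounds. Outside them, (11)–(13) give
$$
\|u\|\le\frac{2\|K\|\|x_k\|}{h_k}+2h_k(r+d)\le2c_1\|K\|\Big(\frac R{h^*}+d\Big)+r+d .
$$
This proves the input bound. ∎

When the input channels are independent, each agent needs on average little more than its own uncertainty bound.

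**Corollary 1** In Theorem 3, suppose that $B$ is injective, $h>0$ and $\|f_i\|\le\rho_i$. Take $g=0$ and $d=(\sum_i\rho_i^2)^{1/2}>0$. The protocol can be chosen so that
$$
\limsup_{T\to\infty}\frac1T\int_0^T\|u_i\|\,dt\le\rho_i+c_3h(R+d),\qquad i\in\mathcal N,
$$
where $c_3$ depends only on the network.

**Proof** The matrix $KB$ is invertible, and its block $K_iB_j$ vanishes unless $j\in U_i$. Matrices with this block pattern form an algebra, because $j\in U_i$ implies $U_j\subseteq U_i$. Thus $(KB)^{-1}$ has the same pattern. Since $\mathcal V_{U_i}\subseteq\mathcal V_{U_j}$ for $j\in U_i$, the gain $(KB)^{-1}K$ again satisfies iv). We may therefore assume $KB=I$, so that
$$
\frac d{dt}K_ix=K_iAx+u_i+f_i.\tag{17}
$$

For large $k$ we have $h_k=h$ and $\|x\|=O(hd)$. By (11), (12) and (17),
$$
\|K_ix_{k+1}\|\le h\rho_i+O(h^2d).
$$
The next input (12) is consequently at most $\rho_i+O(hd)$ in norm. The rounds occupy at most a fraction $h$ of each period, and (16) bounds the input during them. ∎

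**Remark 4** The term $\rho_i$ cannot be reduced, even by centralized control. For a constant $f_i$ of norm $\rho_i$, averaging (17) shows that (5) forces a mean input norm of at least $\rho_i-\|K_iA\|\varepsilon$.

## 5 Robust Consensus for Two Classes of Networks

First consider the leaderless agents (4) on a directed graph. For each edge from $j$ to $i$, agent $i$ measures $C_{ij}(\xi_i-\xi_j)$ separately. The nonzero matrices $C_{ij}$ may differ from edge to edge.

Call a nonempty set $S$ a *source set* if no edge enters it from outside. Call it *strongly detectable* if, for arbitrary inputs, every motion on which all measurements of $S$ vanish identically satisfies $\xi_i-\xi_j\to0$ for all $i,j\in S$.

**Corollary 2** Suppose that $(A_0,B_0)$ is controllable. The robust consensus problem with these measurements is solvable if and only if every source set is strongly detectable.

**Proof** We first show that the nonempty closed sets are the source sets. If $S$ is a source set, let $\mathcal Z$ be the subspace of errors for which all agents of $S$ agree. It is $A$-invariant, lies in $\ker C_S$ and contains $\mathcal B_{S^c}$. Thus $S$ is closed.

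Conversely, suppose that an edge runs from $j\notin S$ to $i\in S$. By controllability, there is a least $r\ge0$ with $C_{ij}A_0^rB_0\ne0$. Differentiating this measurement $r$ times along a motion in $\mathcal V_S$ shows that $C_{ij}A_0^r(\xi_i-\xi_j)=0$ on $\mathcal V_S$. Hence $j$ is audible to $S$.

The empty set satisfies (C1) and (C2) by controllability. Now let $S$ be a source set. Let $E$ map the consensus error of the network onto that of the subnetwork $S$, so that $\ker E=\mathcal Z$. Denote by $\mathcal B'$ the input subspace of this subnetwork, and by $\mathcal V'$ its largest controlled invariant subspace with zero output. Then
$$
\mathcal V_S=E^{-1}\mathcal V',\qquad E\mathcal B=\mathcal B',\qquad \mathcal Z\cap\mathcal B=\mathcal B_{S^c}.
$$
Therefore (C1) is equivalent to $\mathcal V'\cap\mathcal B'=0$.

Assume this, and lift a friend of $\mathcal V'$ through $E$. The agents outside $S$ control $\mathcal Z$ completely and do not affect the quotient $\mathcal V'$. By (6), condition (C2) holds exactly when the dynamics on $\mathcal V'$ are Hurwitz. These two properties of $\mathcal V'$ characterize strong detectability [19,21]. ∎

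**Remark 5** For $C_{ij}=I$, the condition reduces to the existence of a directed spanning tree. On a strongly connected graph, it says only that the pooled measurements are strongly detectable. No individual sensor needs to have this property.

The second class allows arbitrary dynamics and couplings in (3).

**Corollary 3** Suppose that $B$ is injective and $q_i=p_i$ for all $i$. The problem is solvable if and only if
$$
\det\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}\ne0\qquad\text{for }\operatorname{Re}s\ge0.\tag{18}
$$
In particular, solvability does not depend on how the outputs are paired with the inputs.

**Proof** Assume (18). Let $S$ be closed and let $F$ be a friend of $\mathcal V_S$. Replacing $A$ by $A_F$ does not change the determinant. In a basis adapted to $\mathcal V_S$, the matrix can be permuted to block triangular form. Its two diagonal blocks are square, and hence nonsingular for $\operatorname{Re}s\ge0$.

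The first block is the system matrix on $\mathbf R^n/\mathcal V_S$, with input $u_S$ and output $y_S$. Its nonsingularity makes $B_S$ injective modulo $\mathcal V_S$, which gives (C1). The second is the system matrix on $\mathcal V_S$, with input $u_{S^c}$ and output $y_{S^c}$. Its nonsingularity gives (6) by the Hautus test.

Conversely, suppose that the problem is solvable and that $(x,v)\neq0$ is in the kernel of the matrix in (18), with $\operatorname{Re}s\ge0$. Injectivity of $B$ gives $x\ne0$. The real and imaginary parts of $x$ span a controlled invariant subspace of $\ker C$, so they lie in $\mathcal V_{\mathcal N}$. By (C1), $\mathcal V_{\mathcal N}\cap\mathcal B=0$. Thus $A_Fx=sx$ for every friend $F$ of $\mathcal V_{\mathcal N}$, contradicting (C2). ∎

## 6 Examples

Consider three unit masses following a leader, with position and velocity errors
$$
\dot z_i=v_i,\qquad \dot v_i=u_i+f_i,\qquad i=1,2,3.
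$$
As in the mass–spring example of [3], unknown spring forces may be included in $f_i$. In both examples, agent 3 measures the whole error $x$. The centralized robust problem is therefore solvable, and the only closed set containing agent 3 is $\mathcal N$.

**Example 1** Let
$$
y_1=y_2=v_1+z_3+\alpha v_3 .
$$
The input of agent 3 affects both other measurements, and every input affects $y_3$. The plant is thus strongly connected, controllable and observable. Without uncertainties, it can be stabilized by time-varying decentralized feedback for every $\alpha$ [12,13].

For $\alpha=0$, we have $\mathcal V_{\{1,2\}}=\{v_1+z_3=0\}$. This subspace contains $\operatorname{im}B_3$, so $\{1,2\}$ is closed. It also contains $\operatorname{im}B_2$, so (C1) fails and the robust problem is unsolvable. Concretely, the uncertainty $f_1=-v_3$ gives $\dot y_1=u_1$. It erases everything that agent 3 might tell agent 2 about $f_2$.

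For $\alpha\ne0$, agent 3 is audible to every nonempty subset of $\{1,2\}$. The only closed sets are $\emptyset$ and $\mathcal N$, and both satisfy (C1) and (C2). Hence the problem is solvable. However,
$$
\operatorname{rank}\begin{bmatrix}A&B_3\\C_{\{1,2\}}&0\end{bmatrix}\le5<6.
$$
By the rank test of [10], zero is a fixed mode. No linear time-invariant protocol stabilizes even the nominal network.

**Example 2** Take $\alpha=0$ and change only the first sensor:
$$
y_1=z_1,\qquad y_2=v_1+z_3.
$$
Agent 3 is audible to neither $\{1\}$ nor $\{2\}$. Agent 1, however, is audible to $\{2\}$, and
$$
\mathcal V_{\{1,2\}}=\{z_1=v_1=z_3=v_3=0\}.
$$
Thus agent 3 is audible to $\{1,2\}$. The closed sets are $\emptyset$, $\{1\}$ and $\mathcal N$, and all satisfy (C1) and (C2).

By Theorem 3, exact leader-follower consensus is achievable with bounded inputs from any prescribed ball of initial errors, although $y_2$ contains neither $z_2$ nor $v_2$. Agent 1 sends its data to agent 2, which uses them to decode the messages of agent 3.

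## 7 Conclusion

This paper has characterized the linear networks that can reject matching uncertainties in all input channels from local measurements. The problem is solvable exactly when every closed set of agents satisfies (C1) and (C2). In that case, linear periodic protocols achieve arbitrarily small residual sets globally, and protocols with bounded inputs achieve exact exponential convergence from any prescribed ball.

The constructions require the network model, a common clock, noise-free measurements and fast switching. The smallest possible peak inputs, and the corresponding characterization when only some input channels are uncertain, are not determined here.
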